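# Learnability in the General Setting Does Not Imply Any PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes bounds based on integral probability metrics (IPMs) escape known limitations of the KL divergence. With a distribution-dependent prior, they apply even to convex problems in which uniform convergence fails. We ask whether they account for every learnable problem in Vapnik's general setting, and show that no PAC-Bayes bound does. We construct a countable problem with a bounded loss that is properly and agnostically learnable at rate $O(\log m/\sqrt m)$. Yet for every algorithm and sample size, there is a realizable distribution on which the risk and the bound add up to at least $1-\varepsilon$. This holds for every divergence and prior, even when both are chosen with knowledge of the algorithm and the distribution. The obstruction is quantitatively sharp: on distributions with $n$ atoms, an IPM bound certifies every learnable problem to fixed accuracy from $O(\log n)$ examples, and our problem requires $\Omega(\log n)$. The construction combines quasirandom tournaments with finite groups whose cosets are locally arranged as a tree.

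## 1 Introduction and Related Work

In binary classification, a class is learnable exactly when it satisfies uniform convergence (UC). In the general learning setting of Vapnik (1999), where the loss is an arbitrary bounded function, this equivalence fails. Shalev-Shwartz et al. (2010) showed that stochastic convex optimization in Hilbert space is learnable without UC, and that learnability is characterized by the existence of a stable, approximate empirical risk minimizer.

Stability is a property of an algorithm. A PAC-Bayes (PB) bound (McAllester, 1998) instead assigns a complexity to each posterior and holds for all posteriors at once. This is why it can be minimized, or applied to the output of an arbitrary procedure. The complexity is usually a divergence from a prior, and the prior may depend on the data distribution (Catoni, 2007; Lever et al., 2013).

The KL divergence is known to be insufficient. Livni and Moran (2020) proved that it cannot give distribution-free guarantees for thresholds. Haghifam et al. (2023), Livni (2023) and Attias et al. (2024) proved limitations of information-theoretic bounds in convex optimization. Each of these results concerns a particular complexity measure. Amit, Epstein, Moran and Meir (2022) replaced KL by an IPM, such as the total variation or Wasserstein distance, and thereby handled thresholds. Their explicit bounds assume UC, and they asked whether this assumption can be removed, possibly by localization. Further bounds beyond KL were given by Haddouche and Guedj (2023), Viallard et al. (2023), Lugosi and Neu (2023) and Beck et al. (2026).

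Other negative results allow more general complexity measures. Nagarajan and Kolter (2019) showed that UC can be vacuous even over the typical outputs of an algorithm. Their examples concern specific algorithms, and passing to a different predictor can restore UC (Negrea et al., 2020). Gastpar et al. (2024) ruled out uniformly tight bounds when the sample is too small for learning. Learnable partial concept classes need not extend to VC classes (Alon et al., 2021; Bourneuf et al., 2026; arXiv:2612.36889). In that model, the learner's outputs lie outside the class with which it competes.

Does every learnable problem, then, have *some* learner that is certified by *some* PB bound? A positive answer would make PB a complete theory of the general setting, as stability is. The standard example without UC is consistent with this hope, because a Wasserstein bound certifies it (Section 4.2).

We answer the question negatively. We first show that IPM bounds are universal: any problem certified by a PB bound is certified by an IPM bound (Prop. 1). We then give an IPM bound, with no UC assumption, that certifies every learnable problem at a cost logarithmic in the support size of the distribution (Thm. 2). Our main result (Thm. 3) shows that this cost is unavoidable for all algorithms, priors and divergences, in a problem that is learnable at nearly the parametric rate. The conclusion persists when the prior and divergence are selected using any prescribed amount of information about the sample (Cor. 4).

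The main difficulty is that a learner in the general setting must compete with every hypothesis it is allowed to output. Any hypothesis added to help on the hard distributions is good on further distributions. Those must be learned too, which calls for further hypotheses. We make this process close up by working in a finite graph that is locally chordal, obtained from the acyclic groups of Otto (2012). Related complexes, due to Januszkiewicz and Świątkowski (2003), were introduced to learning theory by Brukhim et al. (2022) for a different purpose.

## 2 Preliminaries

### 2.1 The Learning Problem

A learning problem is a triple $(\mathcal Z,\mathcal H,\ell)$ with $\ell:\mathcal H\times\mathcal Z\to[0,1]$. Except in Section 4.2, the sets $\mathcal Z$ and $\mathcal H$ are countable. For a distribution $\mathcal D$ on $\mathcal Z$ and a sample $S=(z_1,\dots,z_m)\sim\mathcal D^m$, write

$$L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \hat L_S(h)=\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad \Delta_S(h)=L_{\mathcal D}(h)-\hat L_S(h),$$

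and $L^*_{\mathcal D}=\inf_{h\in\mathcal H}L_{\mathcal D}(h)$. The functions $\ell(\cdot,z)$, $L_{\mathcal D}$, $\hat L_S$ and $\Delta_S$ extend by averaging to the set $\mathcal M(\mathcal H)$ of probability measures on $\mathcal H$. A *rule* is any map $A:\mathcal Z^m\to\mathcal M(\mathcal H)$.

**Definition 1 (Learnability).** A problem is *learnable* if for every $\varepsilon>0$ there are $m$ and a rule $A$ such that $\mathbb E\,L_{\mathcal D}(A(S))\le L^*_{\mathcal D}+\varepsilon$ for every $\mathcal D$.

### 2.2 PAC-Bayes Bounds

Once the sample size, confidence, prior and divergence are fixed, the right-hand side of a PB inequality is a function of the posterior. We allow it to be any function.

**Definition 2 (Bounds).** A *bound* is a function $B:\mathcal M(\mathcal H)\to[0,\infty]$.

*(i)* Given $\mathcal D$, the bound *holds on* $S$ if $|\Delta_S(Q)|\le B(Q)$ for all $Q$. It is *$(\mathcal D,\delta)$-valid* if it holds on $S\sim\mathcal D^m$ with probability at least $1-\delta$.

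*(ii)* It is a *distribution-free one-sided bound* if for every distribution $\mathcal D'$, with probability at least $1/2$ over $S\sim(\mathcal D')^m$, we have $L_{\mathcal D'}(Q)-\hat L_S(Q)\le B(Q)$ for all $Q$.

A bound that is one-sided and valid for only one distribution must be excluded, since $B=L_{\mathcal D}$ would qualify.

For a family $\mathcal F$ of bounded functions on $\mathcal H$, the associated IPM is

$$\gamma_{\mathcal F}(Q,P)=\sup_{f\in\mathcal F}\left|\mathbb E_Qf-\mathbb E_Pf\right|.$$

Definition 2(i) covers the classical KL bound and the total variation and Wasserstein bounds of Amit et al. (2022), whose proofs control $\mathbb E_Q\Delta_S^2$. It covers Seeger type bounds through Pinsker's inequality. It also covers UC over any set of posteriors that depends on $A$ and $\mathcal D$, by taking $B$ constant on the set and $1$ outside. In particular, it includes the tightest algorithm-dependent UC bound of Nagarajan and Kolter (2019).

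**Definition 3 (Certifiability).** A problem is *certifiable* if for every $\varepsilon>0$ there are $m$ and a rule $A$ with the following property. For every $\mathcal D$ we have $\mathbb E\,L_{\mathcal D}(A(S))\le L_{\mathcal D}^*+\varepsilon$, and some $(\mathcal D,\varepsilon)$-valid bound satisfies $\mathbb E\,B(A(S))\le\varepsilon$.

## 3 Universality of IPM PAC-Bayes Bounds

A PB bound controls the gap of $A(S)$ on every typical sample $S'$, including samples that are correlated with $S$. This suggests the quantity

$$\kappa(A,\mathcal D)=\sup\ \mathbb E\left|\Delta_{S'}(A(S))\right|,$$

where the supremum is over all couplings of $S\sim\mathcal D^m$ and $S'\sim\mathcal D^m$. Suprema of processes over couplings go back to Fernique, and were applied to generalization by Liu (2025).

**Proposition 1 (Universality of IPM Bounds).** Fix $A$, $\mathcal D$ and $\delta\in(0,1)$.

*(i)* Every $(\mathcal D,\delta)$-valid bound satisfies $\mathbb E\,B(A(S))\ge\kappa(A,\mathcal D)-\delta$.

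*(ii)* There are a family $\mathcal F$, a prior $P$ and a constant $c$ such that $B=\gamma_{\mathcal F}(\cdot,P)+c$ is $(\mathcal D,\delta)$-valid and $\mathbb E\,B(A(S))\le6\kappa(A,\mathcal D)/\delta$.

The proof (Appendix A.1) is an application of Kantorovich duality. It follows that a problem is certifiable exactly when it can be learned by rules with $\sup_{\mathcal D}\kappa(A,\mathcal D)\to0$, and that IPM bounds then suffice.

## 4 IPM PAC-Bayes Bounds Without Uniform Convergence

### 4.1 The Loss IPM

The loss functions themselves define an IPM, and a bound in this IPM needs no assumption on $\mathcal H$.

**Theorem 2 (Loss-IPM Bound).** Let $\mathcal D$ be supported on a set $\mathcal Z_0$ of $n$ points, and let $\mathcal F=\{\ell(\cdot,z):z\in\mathcal Z_0\}$. For every prior $P$ and $\delta\in(0,1)$, the bound

$$B(Q)=2\gamma_{\mathcal F}(Q,P)+\sqrt{\frac{\ln(2/\delta)}{2m}}$$

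is $(\mathcal D,\delta)$-valid.

Moreover, let $A_0$ be a rule on $k$ examples, where $k$ divides $m$. Let $A$ average the outputs of $A_0$ on $m/k$ disjoint blocks of $S$, and let $P=\mathbb E\,A(S)$. Then $A$ has the same expected risk as $A_0$, and

$$\mathbb E\,\gamma_{\mathcal F}(A(S),P)\le\sqrt{\frac{k\ln(2n)}{2m}}.$$

The proof (Appendix A.2) is a standard averaging argument. For any learnable problem and any fixed accuracy and confidence, $O(\log n)$ examples therefore suffice for certification on all distributions with $n$ atoms.

### 4.2 Convex Optimization Example

Geometry can remove the dependence on $n$. Let $\mathcal H$ be the unit ball of a Hilbert space, and let $\ell$ be convex and $1$-Lipschitz in $h$. Then $2W_1(Q,P)+\sqrt{\ln(2/\delta)/(2m)}$ is valid for every $P$ and $\mathcal D$, by the same argument.

Run stochastic gradient descent on each of $t$ blocks, and output the Dirac measure at the average of the resulting points. The expected excess risk is $O(\sqrt{t/m})$. If $P$ is the Dirac measure at the expected output, then $\mathbb E\,W_1(A(S),P)\le t^{-1/2}$ by independence. Both quantities vanish for $t\approx\sqrt m$. Similar localizations appear in Rivasplata et al. (2018) and Amir et al. (2022).

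Thus the classical problem that is learnable without UC is nevertheless certifiable.

## 5 A Learnable Problem That No PAC-Bayes Bound Certifies

### 5.1 The Main Theorem

**Theorem 3 (Learnability Without Certificates).** There are a learning problem $(\mathcal Z,\mathcal H,\ell)$, with $\mathcal Z$ and $\mathcal H$ countable, and a universal constant $C$ such that the following hold.

**(a)** For every $m\ge2$ there is a map $S\mapsto h_S\in\mathcal H$ such that for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\max\left\{L_{\mathcal D}(h_S)-L^*_{\mathcal D},\ |\Delta_S(h_S)|\right\}\le C\,\frac{\ln m+\sqrt{\ln(1/\delta)}}{\sqrt m}.$$

**(b)** For every $m\ge1$, $\varepsilon\in(0,1)$ and rule $A$, there is a distribution $\mathcal D$ with $L^*_{\mathcal D}=0$ and at most $C^m\varepsilon^{-6}$ atoms such that every bound $B$ satisfies

$$\mathbb P\Big(B\text{ holds on }S\ \text{ and }\ L_{\mathcal D}(A(S))+B(A(S))<1-\varepsilon\Big)\le\varepsilon .$$

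**(c)** For every $m\ge1$, $\varepsilon\in(0,1)$ and rule $A$, there is a finitely supported $\mathcal D$ with $L^*_{\mathcal D}=0$ such that every distribution-free one-sided bound $B$ satisfies

$$\mathbb P\Big(L_{\mathcal D}(A(S))+B(A(S))<1-\varepsilon-m^{-1/2}\Big)\le\varepsilon .$$

In particular, the problem is learnable but not certifiable.

Part (a) is proved in Appendix A.3, and parts (b) and (c) in Appendix A.4.

In both lower bounds, $B$ is chosen after $A$ and $\mathcal D$. Whenever the risk of the output is close to zero, the bound on its gap is close to the trivial value $1$. Accepting a larger risk helps little: in (b), if $B$ holds on $S$ and the exceptional event does not occur, the certified risk $\hat L_S+B$ is at least $\max\{L_{\mathcal D},B\}\ge(1-\varepsilon)/2$. The support size in (b) shows that the $O(\log n)$ sample size of Thm. 2 is optimal.

Since $\varepsilon$ may be arbitrarily small compared with $1/m$, part (b) extends to data-dependent choices of the prior and the divergence.

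**Corollary 4 (Data-Dependent Bounds).** Let $\mathcal D$ be as in Thm. 3(b). Let $B$ be drawn from a measurably parametrized family of bounds, by any mechanism with mutual information $I(S;B)\le K$. Then the event in (b) has probability at most $(K+\ln2)/\ln(1/\varepsilon)$.

The proof is in Appendix A.5. The corollary applies to selection from a list of any prescribed size, and to priors chosen with pure differential privacy (Dziugaite and Roy, 2018).

### 5.2 Routes in an Oriented Graph

Let $X$ be a finite simple graph in which each edge is given one direction, written $x\to z$. Adjacency, walks and cliques refer to the underlying undirected graph. Let $N[z]$ consist of $z$ and its neighbors.

**Definition 4 (Route).** A walk $p_0,\dots,p_k=z$ is a *route* to $z$, of length $k$, if either $k=0$, or

$$p_{k-1}\to z\qquad\text{and}\qquad p_0,\dots,p_{k-2}\notin N[z].$$

For a set $W$ of vertices, $\lambda(W,z)$ is the least length of a route from a vertex of $W$ to $z$, or $\infty$ if there is none. We write $\lambda(x,z)$ for $\lambda(\{x\},z)$.

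Examples will be vertices. A hypothesis will be a clique with a length budget, and it will be good on the vertices that it reaches by a short enough route.

### 5.3 The Construction

For a group $G$ with generators indexed by a set $E$, let $G[\alpha]$ be the subgroup generated by $\alpha\subseteq E$. A *coset cycle* of length $k\ge2$ is a sequence $(g_i,\alpha_i)_{i\in\mathbb Z_k}$ such that, for all $i$,

$$g_{i+1}\in g_iG[\alpha_i]\qquad\text{and}\qquad g_iG[\alpha_{i-1}\cap\alpha_i]\ \cap\ g_{i+1}G[\alpha_i\cap\alpha_{i+1}]=\emptyset .$$

**Proposition 5 (Acyclic Groups; Otto, 2012; Otto, 2018, Sections 3 and 5).** For every finite set $E$ and every $M\ge2$, there is a finite group, generated by distinct nontrivial involutions indexed by $E$, that has no coset cycle of length at most $M$.

We build one finite component for each prime $n\equiv3\pmod4$.

**Parameters.** Choose an integer $d$ with $2^{d/2}>2^n(d+1)^{n+1}$, and put

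$$J=2^d,\qquad R=(3J)^J,\qquad M=d+2^d(n+dR).$$

Then $d>2n$ and $M\ge2R+3$.

**The group.** Apply Prop. 5 with this $M$ and $E=\{(\sigma,i):\sigma\subseteq\mathbb Z_n,\ 1\le i\le n\}$ to obtain $G$. For $u\in\mathbb Z_n$ and $\sigma\subseteq\mathbb Z_n$, define

$$G_u=G[\{(\sigma',i):u\in\sigma'\}],\qquad F_\sigma=G[\{(\sigma,i):1\le i\le n\}].$$

**The graph.** The vertices of $X_n$ are the cosets $gG_u$, where $gG_u$ is given the *color* $u$. Two distinct vertices are adjacent if the cosets intersect. Adjacent vertices have different colors, so cliques have at most $n$ vertices.

Say that $v$ *beats* $u$ if $v-u$ is a nonzero square modulo $n$. This is the Paley tournament: of two distinct colors, exactly one beats the other. Direct each edge away from the endpoint whose color wins.

**The problem.** Let $\mathcal Z_n$ be the vertex set of $X_n$. Let $\mathcal H_n$ consist of all pairs $(W,j)$, where $W$ is a clique of $X_n$ and $j\in\{0,\dots,J\}$. Set

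$$\ell((W,j),z)=\begin{cases}j/J,&\lambda(W,z)<(3J)^j,\\ 1,&\text{otherwise.}\end{cases}$$

Finally, let $\mathcal Z$ and $\mathcal H$ be the disjoint unions of the $\mathcal Z_n$ and of the $\mathcal H_n$, with loss $1$ between different components.

The hard distributions are uniform on a clique $\{gG_u:u\in\mathbb Z_n\}$. A sample is a subclique, and it reaches in one step every vertex of the clique except those that beat the whole sample. These exceptions form a fraction of about $2^{-m}$, so learning is easy.

The learner cannot repair the exceptions. The sample locally separates many equally likely cliques, and no hypothesis reaches exceptions in two of them. Moreover, the tournament is quasirandom, so a typical sample consists entirely of exceptions for some other typical sample. This defeats every PB bound.

## 6 Discussion

We have shown that learnability in the general setting does not imply PB certifiability for any choice of divergence. Equivalently, it does not imply even an algorithm- and distribution-dependent form of UC. IPM bounds certify all that PB bounds can certify, and they handle some problems without UC, but they do not characterize learnability. Since every learnable problem has a stable learner (Shalev-Shwartz et al., 2010), stability is strictly more general in this sense.

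The result concerns complexity terms that depend on the posterior and on a limited amount of information about the sample. It does not apply to bounds that may inspect entire training examples, such as compression bounds or bounds with a prior trained on part of the sample. Indeed, Thm. 3(a) is proved by compression. Nor does it apply to the template of Amit et al. (2022) with an unrestricted sample-dependent family, which could consist of the squared gap function itself.

Two questions remain open. *(i)* Our loss takes intermediate values in order to charge for long routes. Is there a countable example with zero-one loss? *(ii)* The hard distributions have exponential support, but the domains $\mathcal Z_n$ are far larger. How slowly does the worst-case cost of certification grow with the size of the whole domain?

## A Appendix: Proofs

### A.1 Proof of the Universality of IPM Bounds (Prop. 1)

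For (i), take expectations, under any coupling, in

$$|\Delta_{S'}(A(S))|\le B(A(S))+\mathbf 1\{B\text{ does not hold on }S'\}.$$

For (ii), restrict to the support of $\mathcal D^m$ and write $\kappa=\kappa(A,\mathcal D)$. Kantorovich duality (Villani, 2009, Thm. 5.10) states that $\kappa$ is the infimum of $\mathbb Ea+\mathbb Eb$ over bounded functions satisfying

$$|\Delta_{S'}(A(S))|\le a(S)+b(S')\qquad\text{for all }S,S'.$$

Choose such functions with $\mathbb Ea+\mathbb Eb\le2\kappa$, taking $a=b=0$ if $\kappa=0$. After moving a constant from one to the other, we may assume $\inf a=0$. Then $a,b\ge0$.

Set

$$\mathcal F=\{\Delta_{S'}(\cdot):b(S')\le\mathbb Eb/\delta\},\qquad P=\mathbb E\,A(S),\qquad c=\mathbb Ea+\mathbb Eb/\delta .$$

Every $f\in\mathcal F$ satisfies $|\mathbb E_{A(S)}f|\le a(S)+\mathbb Eb/\delta$, and hence $|\mathbb E_Pf|\le c$.

By Markov's inequality, $\Delta_S\in\mathcal F$ with probability at least $1-\delta$. On this event, $|\Delta_S(Q)|\le\gamma_{\mathcal F}(Q,P)+c$ for all $Q$. Finally, $\mathbb E\,\gamma_{\mathcal F}(A(S),P)\le2c$, and $3c\le6\kappa/\delta$. ∎

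### A.2 Proof of the Loss-IPM Bound (Thm. 2)

Both $|L_{\mathcal D}(Q)-L_{\mathcal D}(P)|$ and $|\hat L_S(Q)-\hat L_S(P)|$ are at most $\gamma_{\mathcal F}(Q,P)$. Validity follows from Hoeffding's inequality for $\Delta_S(P)$.

The expected risks of $A$ and $A_0$ agree by linearity. For each $z\in\mathcal Z_0$, the variable $\ell(A(S),z)$ is an average of $m/k$ independent $[0,1]$-valued variables with mean $\ell(P,z)$. It is therefore sub-Gaussian with variance proxy $k/(4m)$. The maximal inequality for the $2n$ signed deviations gives the last claim. ∎

### A.3 Proof of Learnability (Thm. 3(a))

We first prove four lemmas about a fixed component $X=X_n$. By Lemma 12, $X$ has no induced cycle of length between $4$ and $M$.

Two properties of routes follow from the definition. A final segment of a route is a route. A route to $z$ of positive length remains a route when it is extended backwards through vertices outside $N[z]$.

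The first lemma resembles the projection inequality of Behrstock (2006).

**Lemma 6 (Comparability).** If $W$ is a clique and $\lambda(W,x),\lambda(W,z)\le r$, then $\min\{\lambda(x,z),\lambda(z,x)\}\le2r+1$.

*Proof.* If $x$ and $z$ are equal or adjacent, there is a route of length at most $1$ in one direction. Otherwise, take routes $\pi$ from $w\in W$ to $x$ and $\pi'$ from $w'\in W$ to $z$, each of length at most $r$.

Suppose that $\pi$ contains a vertex $p\in N[z]$. Then $p\ne x$, so the final segment of $\pi$ from $p$ has positive length. Prepend $z$ to it if $p\ne z$. Since $z\notin N[x]$, this gives $\lambda(z,x)\le r+1$.

Suppose instead that $\pi$ avoids $N[z]$. Then $w\notin N[z]$, so $w'\neq z$ and $\pi'$ has positive length. Follow $\pi$ backwards, step to $w'$ if $w'\ne w$, and follow $\pi'$. This gives $\lambda(x,z)\le2r+1$. ∎

For a clique $W$, possibly empty, and a vertex $z$, we define a set $\Pi(W,z)$. It consists of $z$ and of every $p\in N[z]$ that can be reached from $W$ by a walk of length at most $R$ whose earlier vertices all lie outside $N[z]$.

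**Lemma 7 (Projection).** The set $\Pi(W,z)$ is a clique. Moreover, if

$$\lambda(W,x)\le s\le R,\qquad\lambda(x,z)\le t,\qquad\lambda(W,z)>s+t,$$

then $\lambda(\Pi(W,z),x)\le s$.

*Proof.* Suppose that $p,p'\in\Pi(W,z)\setminus\{z\}$ are distinct and nonadjacent. Joining their defining walks inside $W$ gives a walk from $p$ to $p'$ of length at most $2R+1$, with all interior vertices outside $N[z]$. A shortest such walk is an induced path of length at least $2$. Together with $z$, it forms an induced cycle of length between $4$ and $2R+3\le M$. This is impossible, so $\Pi(W,z)$ is a clique.

For the second claim, let $\pi$ be a route from $W$ to $x$ of length at most $s$. If $\pi$ avoided $N[z]$, appending a shortest route from $x$ to $z$ would give $\lambda(W,z)\le s+t$. Hence $\pi$ meets $N[z]$. Its first vertex there belongs to $\Pi(W,z)$, and the final segment from that vertex is the required route. ∎

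For a sequence of vertices, write $\langle z_1,\dots,z_i\rangle=\Pi(\cdots\Pi(\Pi(\emptyset,z_1),z_2)\cdots,z_i)$. This clique depends only on the sequence.

**Lemma 8 (Compression).** Let $T$ be a nonempty set of at most $m$ vertices. Suppose that some clique $W$ satisfies $\lambda(W,z)\le r$ for all $z\in T$. Put $t=2r+1$ and $k=\lfloor\log_{3/2}m\rfloor+1$, and assume $kt\le R$. Then there are $z_1,\dots,z_i\in T$, with $1\le i\le k$, such that

$$\lambda(\langle z_1,\dots,z_i\rangle,z)\le kt\qquad\text{for all }z\in T.$$

*Proof.* We construct cliques $W_0=\emptyset,W_1,\dots,W_k$ such that the sets

$$U_i=\{z\in T:\lambda(W_i,z)>it\}$$

satisfy $|U_{i+1}|\le\frac23|U_i|$. Then $U_k$ is empty.

Given $W_i$, let $U'=\{z\in T:\lambda(W_i,z)>(i+1)t\}\subseteq U_i$. If $|U'|\le\frac23|U_i|$, take $W_{i+1}=W_i$.

Otherwise, Lemma 6 shows that at least half of the ordered pairs $(z,x)\in U'\times U'$ have $\lambda(z,x)\le t$. Choose $z\in U'$ for which this holds for at least half of the $x\in U'$, and take $W_{i+1}=\Pi(W_i,z)$. Since $z\in W_{i+1}$, none of these $x$ lies in $U_{i+1}$.

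Now let $x\in T\setminus U_i$. If $\lambda(z,x)\le t$, then $x\notin U_{i+1}$. If not, Lemma 6 gives $\lambda(x,z)\le t$, and Lemma 7 with $s=it$ again gives $x\notin U_{i+1}$. Therefore

$$|U_{i+1}|\le|U_i|-\tfrac12|U'|\le\tfrac23|U_i|.$$

The clique $W_k$ has the required form. ∎

Compression increases the route lengths, which costs one level $j$ and hence a loss of $1/J$. For samples so large that this cost matters, we use the next lemma. Its bound does not depend on $R$.

**Lemma 9 (VC Bound).** The family of sets $\{z:\lambda(W,z)\le r\}$, over all cliques $W$ and all $r\le R$, has VC dimension less than $d$.

*Proof.* Suppose that a set $Y$ of size $d$ is shattered. For each subset of $Y$, choose a pair $(W,r)$ that realizes it and a shortest route from $W$ to each of its members. Let $X'$ be the subgraph induced by $Y$ and all these cliques and routes. It has at most $d+2^d(n+dR)=M$ vertices, so it is chordal.

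Routes in $X'$ are routes in $X$, and the chosen routes lie in $X'$. The chosen pairs therefore still shatter $Y$ when $\lambda$ is computed in $X'$. We work in $X'$ from now on.

A chordal graph has a tree decomposition whose bags are cliques (Gavril, 1974). Taking a central bag, we obtain a clique $V$ such that each component of $X'-V$ contains at most $d/2$ points of $Y$.

For any clique $W$, the set $W\setminus V$ lies in a single component $K$, where we put $K=\emptyset$ if $W\subseteq V$. For $b\in V$, let $\tau_b\in[0,\infty]$ be the least length of a walk from $W$ to $b$ whose earlier vertices all lie in $K$. For $z\notin K\cup V$ we have

$$\lambda(W,z)=\min_{b\in V}\{\tau_b+\lambda(b,z)\}.$$

Indeed, a route from $W$ to $z$ can be split at its first vertex in $V$. Conversely, $K$ is disjoint from $N[z]$ and $b\neq z$, so every concatenation on the right is a route.

The trace of $(W,r)$ on $Y$ is thus determined by three choices:

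- the set $Y\cap K$, with at most $d+1$ possibilities;
- the trace on $Y\cap(K\cup V)$, with at most $2^{d/2+n}$ possibilities;
- a sublevel set of $\lambda(b,\cdot)$ on $Y$ for each $b\in V$, with at most $(d+1)^n$ possibilities.

Hence $2^d\le2^{d/2+n}(d+1)^{n+1}$, contrary to the choice of $d$. ∎

*Proof of Theorem 3(a).* Fix $m\ge2$ and let $k=\lfloor\log_{3/2}m\rfloor+1$. Call a component *small* if its parameter $J$ satisfies $J^2<m$, and *large* otherwise. A small component has $n<d<\log_2m$, so there are fewer than $\log_2m$ of them. A large component has $k\le4d+1\le J$.

Let $\mathcal C(S)$ consist of all hypotheses of the small components, together with all hypotheses

$$\big(\langle z_1,\dots,z_i\rangle,\ \lceil aJ/m\rceil\big),\qquad 1\le i\le k,\quad a\in\{0,\dots,m\},\tag{1}$$

where $z_1,\dots,z_i$ are any sample points in a common large component. This set is finite and nonempty. Let $h_S$ minimize $\hat L_S$ over $\mathcal C(S)$.

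**Empirical risk.** We claim that

$$\hat L_S(h_S)\le\hat L_S(h)+2/\sqrt m\qquad\text{for all }h\in\mathcal H.\tag{2}$$

It suffices to consider $h=(W,j)$ in a large component with $\hat L_S(h)<1$. Then $j<J$, and the set $T$ of sample points with loss below $1$ is nonempty.

Apply Lemma 8 with $r=(3J)^j-1$. This is permitted because $k(2r+1)<(3J)^{j+1}\le R$. We obtain a clique $W'$ of the form used in (1), with $\lambda(W',z)<(3J)^{j+1}$ on $T$.

Let $a$ be the least integer with $aJ/m>j$, and let $j'=\lceil aJ/m\rceil$. Then $a\le m$ and $j+1\le j'\le j+1+J/m$. On $T$, the loss of $(W',j')$ exceeds that of $h$ by at most $1/J+1/m\le2/\sqrt m$. On the other sample points, $h$ has loss $1$. This proves (2).

**Generalization gap.** In a small component, each loss function has the form $1-(1-j/J)\mathbf 1_U$, where $U$ belongs to the family of Lemma 9. For a family of VC dimension at most $d$, empirical frequencies are uniformly within $O(\sqrt{(d+\ln(1/\delta'))/m})$ of probabilities, with probability at least $1-\delta'$ (Boucheron et al., 2005). We take a union bound over the small components.

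For the hypotheses (1) we use the compression argument of Littlestone and Warmuth (1986). There are at most $(m+1)^{k+1}$ choices of sample indices and of $a$. For each choice, the hypothesis is independent of the examples at the other indices. By Hoeffding's inequality, its absolute gap is at most $k/m+\sqrt{\ln(2/\delta')/(2m)}$ with probability at least $1-\delta'$. We take a union bound over the choices.

Since $k=O(\ln m)$, with probability at least $1-\delta/2$,

$$\max_{h\in\mathcal C(S)}|\Delta_S(h)|=O\left(\frac{\ln m+\sqrt{\ln(1/\delta)}}{\sqrt m}\right).\tag{3}$$

Finally, fix $h^*$ with $L_{\mathcal D}(h^*)\le L^*_{\mathcal D}+1/m$. Combining (2) for $h^*$, Hoeffding's inequality for $\hat L_S(h^*)$, and (3) proves part (a). ∎

### A.4 Proof of the Lower Bounds (Thm. 3(b) and 3(c))

Fix a component $n$. A color *beats* a set or tuple of colors if it beats each member. A tuple beats another tuple if each of its entries does.

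**Lemma 10 (Exclusion).** Let $\sigma\subseteq\mathbb Z_n$, let $\Phi$ be a left coset of $F_\sigma$, and let $h\in\mathcal H$. There is at most one $g\in\Phi$ such that $\ell(h,gG_v)<1$ for some color $v$ that beats $\sigma$.

*Proof.* Suppose that distinct $g,g'\in\Phi$ have this property, with vertices $z=gG_v$ and $z'=g'G_{v'}$. Then $h=(W,j)$ lies in this component, and $\lambda(W,z),\lambda(W,z')\le R$. By Lemma 6 and symmetry, we may assume that there is a route from $z$ to $z'$ with at most $2R+2\le M-1$ vertices.

By Lemma 12(ii), this route contains a vertex $y=g'G_u$ with $u\in\sigma$. Both $y$ and $z'$ contain $g'$, and $v'$ beats $u$, so $z'\to y$. But a route to $z'$ can contain a neighbor $y$ of $z'$ only if $y\to z'$. This is a contradiction. ∎

For $g\in G$, let $\mathcal D_g$ be uniform on the clique $W_g=\{gG_u:u\in\mathbb Z_n\}$. The hypothesis $(W_g,0)$ has risk zero. A sample from $\mathcal D_g$ has the form

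$$S_g(\mathbf u)=(gG_{u_1},\dots,gG_{u_m}),$$

with $\mathbf u$ uniform in $\mathbb Z_n^m$. We write $\mu$ for the uniform probability measure on tuples of colors of a given length.

**Lemma 11 (Exposure).** For every rule $A$ there is $g\in G$ such that all but an $n^{-1/2}$ fraction of the tuples $\mathbf u\in\mathbb Z_n^m$ satisfy

$$\ell\big(A(S_g(\mathbf u)),\,gG_v\big)\ge1-n^{-1/2}\qquad\text{for every }v\text{ that beats }\mathbf u.\tag{4}$$

*Proof.* Let $\theta(g,\mathbf u)$ be the probability, over $h\sim A(S_g(\mathbf u))$, that $\ell(h,gG_v)<1$ for some $v$ that beats $\mathbf u$.

Fix $\mathbf u$, and let $\sigma$ be its set of entries. Since $F_\sigma\subseteq G_u$ for all $u\in\sigma$, the sample $S_g(\mathbf u)$ is constant as $g$ ranges over a coset $\Phi$ of $F_\sigma$. So is the posterior. Lemma 10 therefore gives $\sum_{g\in\Phi}\theta(g,\mathbf u)\le1$.

As $|F_\sigma|>n$, the average of $\theta$ over $g$ and $\mathbf u$ is at most $1/n$. Choose $g$ with $\mathbb E_{\mathbf u}\theta(g,\mathbf u)\le1/n$. By Markov's inequality, $\theta(g,\mathbf u)\le n^{-1/2}$ for all but an $n^{-1/2}$ fraction of the tuples, and this implies (4). ∎

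In both proofs below we first choose $n$, then take $g$ from Lemma 11 and set $\mathcal D=\mathcal D_g$. We write $S(\mathbf u)=S_g(\mathbf u)$ and $Q_{\mathbf u}=A(S(\mathbf u))$, and call $\mathbf u$ *exposed* if it satisfies (4). We also use the quantity $\xi(m,k,n)$ of Lemma 13.

*Proof of Theorem 3(b).* Choose the least prime $n\equiv3\pmod4$ with $\sqrt n\ge192\,m^24^m\varepsilon^{-3}$. By the prime number theorem for arithmetic progressions, $n\le C^m\varepsilon^{-6}$. This choice gives $n^{-1/2}\le\varepsilon/2$ and $12\,\xi(m,m,n)\le(\varepsilon/2)^3$.

Given $B$, let $\mathcal A$ be the set of exposed $\mathbf u$ such that $B$ holds on $S(\mathbf u)$ and $L_{\mathcal D}(Q_{\mathbf u})+B(Q_{\mathbf u})<1-\varepsilon$.

Suppose that $\mathbf v\in\mathcal A$ beats $\mathbf u\in\mathcal A$. Since $B$ holds on $S(\mathbf v)$ and $\mathbf u$ is exposed,

$$L_{\mathcal D}(Q_{\mathbf u})+B(Q_{\mathbf u})\ge\hat L_{S(\mathbf v)}(Q_{\mathbf u})\ge1-n^{-1/2}.$$

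This contradicts $\mathbf u\in\mathcal A$. Lemma 13 with $\mathcal B=\mathcal A$ now gives $\mu(\mathcal A)\le\varepsilon/2$. Adding the tuples that are not exposed proves the claim. ∎

*Proof of Theorem 3(c).* Let $k=\lceil10m^2/\varepsilon\rceil$. Choose $n$ so large that $n^{-1/2}\le\varepsilon/2$ and $12\,\xi(m,k,n)\le0.02\,(\varepsilon/4)^2$.

Let $B$ be a distribution-free one-sided bound, and let $\mathcal A$ be the set of exposed $\mathbf u$ with

$$L_{\mathcal D}(Q_{\mathbf u})+B(Q_{\mathbf u})<1-\varepsilon-m^{-1/2}.$$

It suffices to show that $\mu(\mathcal A)\le\varepsilon/2$. Assume otherwise.

Draw $\mathbf w\in\mathbb Z_n^m$ and $\mathbf v\in\mathbb Z_n^k$ independently and uniformly, and define

$$\mathcal A_{\mathbf w}=\left\{\mathbf u\in\mathcal A:\hat L_{S(\mathbf w)}(Q_{\mathbf u})\le L_{\mathcal D}(Q_{\mathbf u})+m^{-1/2}\right\}.$$

By Hoeffding's inequality, each $\mathbf u\in\mathcal A$ is missing from $\mathcal A_{\mathbf w}$ with probability at most $e^{-2}$. By Markov's inequality, $\mu(\mathcal A_{\mathbf w})\ge\varepsilon/4$ with probability at least $1-2e^{-2}$. For each such $\mathbf w$, Lemma 13 shows that $\mathbf v$ beats some member of $\mathcal A_{\mathbf w}$ with probability at least $0.98$. Overall, with probability greater than $0.7$, the tuple $\mathbf v$ beats some $\mathbf u\in\mathcal A_{\mathbf w}$.

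Let $\mathcal D'$ be the empirical distribution of the $m+k$ examples in $S(\mathbf w)$ and $S(\mathbf v)$. On the event just described, (4) gives

$$L_{\mathcal D'}(Q_{\mathbf u})\ge\frac k{m+k}\left(1-n^{-1/2}\right)\ge1-\varepsilon,$$

and hence

$$L_{\mathcal D'}(Q_{\mathbf u})-\hat L_{S(\mathbf w)}(Q_{\mathbf u})\ge1-\varepsilon-L_{\mathcal D}(Q_{\mathbf u})-m^{-1/2}>B(Q_{\mathbf u}).$$

Thus $S(\mathbf w)$ violates the one-sided bound for $\mathcal D'$ with probability greater than $0.7$.

On the other hand, the $m+k$ examples are exchangeable. Given their multiset, $S(\mathbf w)$ is a sample from it without replacement. Its law is within $m^2/k\le0.1$ of $(\mathcal D')^m$ in total variation. By Definition 2(ii), the probability of a violation is at most $0.5+0.1$. This is a contradiction. ∎

### A.5 Proof of the Extension to Data-Dependent Bounds (Cor. 4)

Let $p$ be the probability of the event under the joint law of $(S,B)$, and let $p'$ be its probability under the product of the marginals. Theorem 3(b) gives $p'\le\varepsilon$. By the data-processing inequality,

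$$K\ge\mathrm{kl}(p\,\|\,p')\ge p\ln(1/\varepsilon)-\ln2,$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli distributions. ∎

## B Appendix: Technical Lemmas

**Lemma 12 (Local Tree Structure).** The graph $X_n$ has the following properties.

*(i)* It has no induced cycle of length between $4$ and $M$.

*(ii)* Let $g\ne g'$ lie in one left coset $\Phi$ of $F_\sigma$. Every walk $x_1,\dots,x_k$ with $g\in x_1$, $g'\in x_k$ and $k\le M-1$ contains a vertex of $\Sigma=\{gG_u:u\in\sigma\}=\{g'G_u:u\in\sigma\}$.

*Proof.* We use two consequences of Prop. 5.

First, $G[\alpha]\cap G[\beta]=G[\alpha\cap\beta]$. Otherwise an element $a$ of the left side outside the right side would give the coset cycle $(1,\alpha),(a,\beta)$ of length $2$. In particular,

$$F_\sigma\cap G_u=\{1\}\qquad\text{for }u\notin\sigma.\tag{5}$$

Second, let $(x_i)$ be a cyclic sequence of between $3$ and $M$ left cosets of subgroups $G[\alpha_i]$, in which consecutive cosets intersect. Then some three consecutive cosets have a common element. To see this, pick $g_i\in x_{i-1}\cap x_i$, so that $g_{i+1}\in x_i=g_iG[\alpha_i]$. The sequence $(g_i,\alpha_i)$ is not a coset cycle, so for some $i$ the set

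$$g_iG[\alpha_{i-1}\cap\alpha_i]\ \cap\ g_{i+1}G[\alpha_i\cap\alpha_{i+1}]$$

is nonempty. It is contained in $x_{i-1}\cap x_i\cap x_{i+1}$.

This proves (i), because $x_{i-1}$ and $x_{i+1}$ are disjoint in an induced cycle of length at least $4$.

For (ii), note that a vertex outside $\Sigma$ meets $\Phi$ in at most one element. If its color $u$ lies in $\sigma$, it is disjoint from $gG_u\supseteq\Phi$. Otherwise the claim follows from (5).

Take a shortest walk that violates (ii). Then $x_1\cap\Phi=\{g\}$ and $x_k\cap\Phi=\{g'\}$, so $k\ge2$. Some three consecutive members of the cyclic sequence $\Phi,x_1,\dots,x_k$ have a common element. They cannot be $x_k,\Phi,x_1$, since $g\neq g'$. If they are $\Phi,x_1,x_2$, then $g\in x_2$. If they are $x_{k-1},x_k,\Phi$, then $g'\in x_{k-1}$. If they are $x_{i-1},x_i,x_{i+1}$, then $x_{i-1}$ and $x_{i+1}$ are equal or adjacent. In each case the walk can be shortened, which is a contradiction. ∎

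**Lemma 13 (Mixing of Tuples).** Let $\mathcal A\subseteq\mathbb Z_n^m$ and $\mathcal B\subseteq\mathbb Z_n^k$, and suppose that no member of $\mathcal B$ beats a member of $\mathcal A$. Then

$$\mu(\mathcal A)^2\mu(\mathcal B)\le12\,\xi,\qquad\text{where}\quad\xi=\xi(m,k,n)=\frac{km4^m}{\sqrt n}+\frac{m^22^k}{n}.$$

*Proof.* The number of colors that beat a given set $\sigma$ of size $s$ is within $s\sqrt n$ of $n2^{-s}$ (cf. Graham and Spencer, 1971). To see this, expand $2^{-s}\sum_v\prod_{u\in\sigma}(1+\chi(v-u))$, where $\chi$ is the quadratic character. Weil's bound gives $|\sum_v\chi(\prod_{u\in\sigma'}(v-u))|\le|\sigma'|\sqrt n$ for nonempty $\sigma'\subseteq\sigma$, and the terms with $v\in\sigma$ contribute at most $s/2$.

We may assume $\xi\le1/4$. Put $\eta=2m4^m/\sqrt n$, so that $k\eta\le2\xi$. For $s\le2m$, a uniform color beats a given set of size $s$ with probability between $2^{-s}(1-\eta)$ and $2^{-s}(1+\eta)$.

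Let $a=\mu(\mathcal A)$, and for $\mathbf v\in\mathbb Z_n^k$ define

$$f(\mathbf v)=2^{mk}\,\mu\{\mathbf u\in\mathcal A:\mathbf v\text{ beats }\mathbf u\}.$$

Then $\mathbb Ef\ge a(1-\eta)^k\ge a(1-2\xi)$.

For independent uniform $\mathbf u,\mathbf u'\in\mathbb Z_n^m$, let $\rho$ be the number of entries of $(\mathbf u,\mathbf u')$ that repeat an earlier entry. There are $2m-\rho$ distinct entries, so

$$4^{mk}\,\mathbb P_{\mathbf v}(\mathbf v\text{ beats both }\mathbf u\text{ and }\mathbf u')\le\Psi:=(1+\eta)^k2^{k\rho}.$$

Given the earlier entries, each entry is a repeat with probability at most $2m/n$. Hence

$$\mathbb E\Psi\le(1+\eta)^k\left(1+\frac{2m2^k}{n}\right)^{2m}\le e^{4\xi}\le1+8\xi.$$

Since $\Psi\ge1$,

$$\mathbb Ef^2\le\mathbb E\left[\mathbf 1_{\mathcal A}(\mathbf u)\mathbf 1_{\mathcal A}(\mathbf u')\Psi\right]\le a^2+\mathbb E(\Psi-1)\le a^2+8\xi .$$

It follows that $\mathbb E(f-a)^2\le8\xi+4\xi a^2\le12\xi$. As $f$ vanishes on $\mathcal B$, the left side is at least $a^2\mu(\mathcal B)$. ∎
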